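# Limits of Logic-Based Entity Resolution: With Local Merges, Optimality Is Hard Even on Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The entity resolution system ASPen⁺ supports local merges of values and seven optimality criteria, for each of which recognizing optimal solutions is coNP-complete. We determine how far this lower bound survives restrictions on the *record graph*, which links facts that share an object or contain similar values. We study *direct* specifications, whose rules and constraints are connected and constant-free, and whose rules compare values of the facts they act on. With global merges alone, all seven criteria are tractable on record graphs of bounded treewidth. With local merges, all seven are coNP-complete on *paths*, with one functional dependency and merged classes of at most two cells. Assuming ETH, time $2^{o(n/\log n)}$ is then impossible on $n$ facts. We also classify all subgraph-closed classes of record graphs: unless $\mathsf E=\mathsf{NE}$, only those with components of bounded size make every direct specification tractable. The lower bounds assume a similarity predicate that can realize every forest, such as edit distance at most one.

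## 1 Introduction

Entity resolution (ER) asks which constants in a database denote the same thing. In the LACE framework (Bienvenu, Cima, and Gutiérrez-Basulto 2022), implemented in ASPen (Xiang et al. 2024), rules propose merges of objects and denial constraints restrict how they may be combined. These merges are *global*: they affect all occurrences of an object. LACE⁺ (Bienvenu et al. 2023) adds *local* merges, which affect individual occurrences of values.

Xiang et al. (2025) implemented local merges in ASPen⁺ and proposed seven optimality criteria, three based on set inclusion and four on cardinality. They showed that recognizing an optimal solution is coNP-complete in data complexity for all seven. When constraints have no inequalities, the set-based criteria become tractable and the others remain hard. Their lower bounds use only global merges. Likewise, Bienvenu et al. (2023) found that local merges leave the data complexity of all their reasoning tasks unchanged. Yet in the ASPen⁺ experiments, solving with local merges was up to 53 times slower.

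These lower bounds allow arbitrary data, whereas a record typically resembles few others. We therefore ask how simple the data can be made before hardness disappears. We measure this by the *record graph*, which links facts that share an object or contain similar values. We focus on *direct* specifications: rules and constraints are connected and constant-free, and a rule acting on two facts compares a value of one with a value of the other. The running example of Xiang et al. (2025) is direct. For the lower bounds, we assume that the similarity predicate can realize every forest.

Our main contributions are the following.

1. Without local merges, direct specifications are tractable on record graphs of bounded treewidth, for all seven criteria (Theorem 1).
2. With local merges, both lower bounds of Xiang et al. hold for direct specifications on *paths* (Theorem 2). It suffices to use one relation, one constraint, rules with a single equality test, and merged classes of at most two cells. Assuming ETH, time $2^{o(n/\log n)}$ is impossible on $n$ facts.
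3. We classify every subgraph-closed class of record graphs (Theorem 3 and Table 1). On stars, the set-based criteria are coNP-complete, while the cardinality-based ones are not coNP-hard unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This reverses their order in the inequality-free setting.

| Connected graphs in the class | Set-based criteria | Cardinality-based criteria |
|---|---|---|
| bounded size | PTIME | PTIME |
| unbounded size, bounded vertex integrity (e.g. stars) | coNP-complete | in P/poly; in PTIME iff $\mathsf E=\mathsf{NE}$ |
| unbounded vertex integrity (e.g. paths) | coNP-complete | coNP-complete |

*Table 1: Worst-case data complexity of recognizing optimal solutions of direct LACE⁺ specifications.*

**Related Work** Local merges go back to matching dependencies (Fan et al. 2009). Their complexity has been studied under other semantics, by restricting the dependencies rather than the shape of the data (Bertossi, Kolahi, and Lakshmanan 2013; Bertossi and Gardezi 2013). Theorem 1 uses the automata method of Courcelle (1990) and Arnborg, Lagergren, and Seese (1991). Its contrast with Theorem 2 resembles that between monadic and existential second-order logic on strings (Eiter, Gottlob, and Gurevich 2000). In Theorem 2, however, no binary relation is guessed: all long connections are derived by hard rules. The construction uses the routing theorem of Beneš (1964) and the mirror-image wiring of Dowd et al. (1989), and is close in spirit to the three-page book embeddings of Enomoto and Miyauchi (1999). Lower bounds from $\mathsf E\ne\mathsf{NE}$ on graphs that carry little information follow an idea used by Courcelle, Makowsky, and Rotics (2000) and Lampis (2014).

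## 2 Preliminaries

**Databases** Constants are *objects*, *values* or *tuple identifiers* (tids). A database $D$ is a finite set of facts $R(t,c_1,\dots,c_k)$ with distinct tids $t$, and we identify a fact with its tid. Each position $1,\dots,k$ of $R$ holds either objects or values. A *cell* is a pair $\langle t,i\rangle$ where $i$ is a value position of $t$.

**Similarity** We fix a reflexive, symmetric, polynomial-time predicate $\approx$ on values. For lower bounds, we assume that $\approx$ *realizes forests*: given a forest, we can compute in polynomial time distinct values for its vertices, such that distinct vertices get similar values iff they are adjacent. Edit distance at most one has this property. To see this, root each tree and give each vertex the characteristic bit string of its set of ancestors, itself included.

**Queries and Constraints** A *body* is a conjunction of relational atoms and of similarity atoms between value variables. Bodies contain no constants, and every variable occurs in a relational atom. A *denial constraint* forbids a body, which in this case may also contain inequalities $z\ne z'$. Functional dependencies (FDs) are a special case. We write $t[i]$ for the variable in position $i$ of the atom whose tid variable is $t$.

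**Complexity** We consider data complexity throughout. Let $\mathsf E=\mathrm{DTIME}(2^{O(n)})$ and $\mathsf{NE}=\mathrm{NTIME}(2^{O(n)})$. These classes coincide iff every unary language in NP is in PTIME (Book 1974). The Exponential Time Hypothesis (ETH) implies that 3SAT with $m$ variables and clauses cannot be solved in time $2^{o(m)}$ (Impagliazzo, Paturi, and Zane 2001).

## 3 LACE⁺ Entity Resolution Framework

We recall the definitions of Bienvenu et al. (2023) and Xiang et al. (2025), and then introduce our restrictions.

### 3.1 ER Specifications and Solutions

A *rule for objects* has the form $q(x,y)\to\mathsf{EqO}(x,y)$, where $x,y$ are object variables of the body $q$. A *rule for values* has the form $q(t,t')\to\mathsf{EqV}(\langle t,i\rangle,\langle t',j\rangle)$, where $t,t'$ are tid variables that each occur once in $q$. A rule is *hard* ($\Rightarrow$) or *soft* ($\dashrightarrow$). A *specification* $\Sigma$ is a finite set of rules and denial constraints.

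Let $W$ be the union of an equivalence relation on the objects of $D$ and one on its cells. It assigns a set to every position of every fact:

- a tid $t$ gets $\{t\}$;
- an object gets its class;
- a cell gets the set of values stored in the cells of its class.

A *match* of a body in $W$ maps its relational atoms to facts of the same relation so that, for every variable $z$, the intersection $h(z)$ of the sets at the occurrences of $z$ is nonempty. An atom $z\approx z'$ requires $h(z)$ and $h(z')$ to contain similar values. An atom $z\neq z'$ requires them to be disjoint.

A match of a rule for values makes the corresponding pair of cells *active*. A match of a rule for objects makes all pairs in $h(x)\times h(y)$ active. We write $\mathbf{actP}(W)$ for the set of all $(p,r)$ such that rule $r$ makes the pair $p$ active in $W$.

**Definition 1.** The identity relation is a *candidate solution*. If $W$ is a candidate solution and $p$ is active in $W$, then the equivalence closure of $W\cup\{p\}$ is a candidate solution. A *solution* is a candidate solution that contains every pair made active by a hard rule, and in which no constraint has a match.

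### 3.2 Optimality Criteria

Solutions are compared by four sets:

$$
\begin{aligned}
\mathrm{eq}(W)&=W, &
\mathrm{supp}(W)&=\{(p,r)\in\mathbf{actP}(W)\mid p\in W\},\\
\mathrm{abs}(W)&=\{p\notin W\mid p\text{ is active in }W\},\quad &
\mathrm{viol}(W)&=\{(p,r)\in\mathbf{actP}(W)\mid p\notin W\}.
\end{aligned}
$$

The *set-based* criteria $\mathsf{maxES}$, $\mathsf{minAS}$ and $\mathsf{minVS}$ respectively maximize eq, minimize abs and minimize viol under inclusion. The *cardinality-based* criteria $\mathsf{maxEC}$, $\mathsf{maxSC}$, $\mathsf{minAC}$ and $\mathsf{minVC}$ maximize the size of eq or supp, or minimize that of abs or viol.

For a fixed specification and criterion, *recognition* asks whether a given $W$ is an optimal solution for a given $D$. It is always in coNP (Xiang et al. 2025, Theorem 1).

### 3.3 Record Graphs and Direct Specifications

**Definition 2.** The *record graph* $G(D)$ has the facts of $D$ as its vertices. Two distinct facts are adjacent if they share an object or contain similar (possibly equal) values.

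Recognition *on a class* $\mathcal C$ of graphs is recognition under the promise that $G(D)\in\mathcal C$.

**Definition 3.** Two relational atoms of a body are *compared* if they share a value variable or contain the two sides of a similarity atom. A body is *connected* if its relational atoms form a connected graph when we join atoms that are compared or share a variable. A rule is *direct* if its two head variables occur in one atom or in two compared atoms. A specification is *direct* if its rules are direct and the bodies of all its rules and constraints are connected.

**Example 1.** Suppose that a fact $u$ contains 'A. Diaz' in two cells. The first is merged with a cell 'Ana Diaz' of a fact $v$, and the second with a cell 'Alberto Diaz' of a fact $w$. The cells of $v$ and $w$ now pass an equality test, since both of their sets contain 'A. Diaz'. A direct rule can thus act on $v$ and $w$, even if they are not adjacent in $G(D)$.

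## 4 Recognizing Optimal Solutions on Restricted Data

Complete proofs of the results in this section are in Appendix A.

### 4.1 Global Merges

Call a pair of objects or cells *short* if its members occur in the same fact or in adjacent facts. Call $\Sigma$ *tame* if, on every database, every candidate solution is the equivalence closure of a set of short pairs.

**Theorem 1.** *Every direct specification without rules for values is tame. For every tame specification, every $w$ and all seven criteria, recognition is in PTIME on graphs of treewidth at most $w$.*

*Proof sketch.* A set of short pairs is a labelling of the vertices and edges of $G(D)$, so solutions can be defined in monadic second-order logic (MSO). This settles the set-based criteria. For the others, we extend the resulting tree automata with a constant number of counters. ∎

Some uses of local merges are also tame, including the running example of Xiang et al. (2025); see Appendix A.1.

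### 4.2 Local Merges on Paths

In general, the step in Example 1 can be iterated. A *matching rule* over a relation $R$ has two $R$-atoms that share exactly one variable, and no other atoms. We write it as

$$t[i]=t'[j]\ \to\ \mathsf{EqV}(\langle t,k\rangle,\langle t',l\rangle),$$

where $i,j,k,l$ are value positions, not necessarily equal. Matching rules are direct.

**Theorem 2.** *Assume that $\approx$ realizes forests. There are a finite set $\Gamma$ of hard and soft matching rules over one relation, an FD $\delta$, and a connected inequality-free constraint $\delta'$, such that recognition on paths is coNP-complete*

*(a) for $\Gamma\cup\{\delta\}$, under all seven criteria;*

*(b) for $\Gamma\cup\{\delta'\}$, under all four cardinality-based criteria.*

*This holds even if every value occurs at most twice and every class of every candidate solution has at most two cells. Assuming ETH, none of these problems can be solved in time $2^{o(n/\log n)}$ times a polynomial in the input size, where $n$ is the number of facts.*

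*Proof sketch.* Iterating Example 1 folds an interval of the path, connecting each fact to its mirror image. With at most three folds through each fact, a path of $O(m\log m)$ facts becomes a network that can route any permutation of $m$ signals. Hard rules then evaluate an arbitrary monotone circuit of size $m$, whose inputs are chosen by soft rules. The constraint inspects the outputs. ∎

Part (b) cannot extend to the set-based criteria unless $\mathrm P=\mathrm{NP}$, by Theorem 2 of Xiang et al. (2025).

### 4.3 Subgraph-Closed Classes

A family of graphs has *bounded vertex integrity* if there is a $c$ such that, in each member, deleting some set of at most $c$ vertices leaves only components with at most $c$ vertices.

**Theorem 3.** *Assume that $\approx$ realizes forests. Let $\mathcal C$ be a class of graphs closed under subgraphs, and let $\mathcal C_0$ consist of its connected members.*

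1. *If $\mathcal C_0$ has bounded size, then recognition on $\mathcal C$ is in PTIME for every direct specification and all seven criteria.*
2. *Suppose that $\mathcal C_0$ has unbounded size but bounded vertex integrity. For some direct specification, recognition on $\mathcal C$ is coNP-complete under all set-based criteria. Under each cardinality-based criterion, it is in P/poly for every direct specification, and it is in PTIME for every direct specification iff $\mathsf E=\mathsf{NE}$.*
3. *If $\mathcal C_0$ has unbounded vertex integrity, then for some direct specification, recognition on $\mathcal C$ is coNP-complete under all seven criteria.*

*Proof sketch.* Components can be treated separately. A component of bounded vertex integrity is described by a constant number of counts, and a cardinality-based criterion needs only one more number from the given solution. This gives the upper bounds.

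For the lower bounds, we merge one attribute across a whole tree. Direct rules can then guess arbitrary functions between its facts, and so a witness for any NP property. In Case 3, either Theorem 2 applies or the instance can be stored in the shape of the tree. A star stores only a few counts, but under set-based criteria the instance can be stored in the given solution. ∎

## 5 Conclusions

We have shown that, for direct specifications, local merges change which data is easy. Bounded treewidth suffices with global merges. With local merges and a similarity predicate that realizes forests, the only subgraph-closed restriction that always suffices is a bound on component size, unless $\mathsf E=\mathsf{NE}$.

These are worst-case results. The fixed relation in Theorem 2 is very wide, and we do not claim that the construction explains the measured running times of ASPen⁺. Our upper bounds also do not cover arbitrary rules that relate two facts only through objects. A natural next step is to find broader syntactic conditions for tameness.

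## References

Arnborg, S.; Lagergren, J.; and Seese, D. 1991. Easy problems for tree-decomposable graphs. *J. Algorithms* 12(2).

Beneš, V. E. 1964. Optimal rearrangeable multistage connecting networks. *Bell Syst. Tech. J.* 43(4).

Bertossi, L., and Gardezi, J. 2013. Tractable vs. intractable cases of matching dependencies for query answering under entity resolution. arXiv:1309.1884.

Bertossi, L.; Kolahi, S.; and Lakshmanan, L. V. S. 2013. Data cleaning and query answering with matching dependencies and matching functions. *Theory Comput. Syst.* 52(3).

Bienvenu, M.; Cima, G.; and Gutiérrez-Basulto, V. 2022. LACE: A logical approach to collective entity resolution. In *Proc. PODS*.

Bienvenu, M.; Cima, G.; Gutiérrez-Basulto, V.; and Ibáñez-García, Y. 2023. Combining global and local merges in logic-based entity resolution. In *Proc. KR*. arXiv:2305.16926.

Bodlaender, H. L. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25(6).

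Book, R. V. 1974. Tally languages and complexity classes. *Inf. Control* 26(2).

Courcelle, B. 1990. The monadic second-order logic of graphs I. *Inf. Comput.* 85(1).

Courcelle, B.; Makowsky, J. A.; and Rotics, U. 2000. Linear time solvable optimization problems on graphs of bounded clique-width. *Theory Comput. Syst.* 33(2).

Dowd, M.; Perl, Y.; Rudolph, L.; and Saks, M. 1989. The periodic balanced sorting network. *J. ACM* 36(4).

Eiter, T.; Gottlob, G.; and Gurevich, Y. 2000. Existential second-order logic over strings. *J. ACM* 47(1).

Enomoto, H., and Miyauchi, M. S. 1999. Embedding graphs into a three page book with O(M log N) crossings of edges over the spine. *SIAM J. Discrete Math.* 12(3).

Fagin, R. 1974. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*. AMS.

Fan, W.; Jia, X.; Li, J.; and Ma, S. 2009. Reasoning about record matching rules. *PVLDB* 2(1).

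Garey, M. R., and Johnson, D. S. 1979. *Computers and Intractability*. Freeman.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4).

Lampis, M. 2014. Model checking lower bounds for simple graphs. *Log. Methods Comput. Sci.* 10(1).

Xiang, Z.; Bienvenu, M.; Cima, G.; Gutiérrez-Basulto, V.; and Ibáñez-García, Y. 2024. ASPEN: ASP-based system for collective entity resolution. arXiv:2408.06961.

Xiang, Z.; Bienvenu, M.; Cima, G.; Gutiérrez-Basulto, V.; and Ibáñez-García, Y. 2025. Advances in logic-based entity resolution: Enhancing ASPen with local merges and optimality criteria. arXiv:2508.10504.

## A Proofs of Section 4

We use two known facts. Whether $W$ is a solution can be decided in PTIME (Bienvenu et al. 2023, Theorem 2). Activity is monotone: $W\subseteq W'$ implies $\mathbf{actP}(W)\subseteq\mathbf{actP}(W')$, because rule bodies have no inequalities (Xiang et al. 2025, Lemma 2).

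### A.1 Proof of Theorem 1

**Tameness.** Let $\Sigma$ be direct and have no rules for values, so that no cells are ever merged. Suppose that a match makes $(o,o')$ active. By directness, the head variables occur in atoms that are mapped to equal or adjacent facts. These facts contain objects equivalent to $o$ and $o'$ respectively. Adding $(o,o')$ therefore has the same effect as adding a short pair.

**Defining solutions in MSO.** Let $\Sigma$ be tame. Orient the edges of $G(D)$ arbitrarily, and form the structure whose elements are the facts and the edges, with head and tail relations. Add unary relations recording the relation symbol of each fact. Also record which positions, within one fact or across one edge, hold equal constants or similar values. The signature is fixed and the treewidth is at most $w+1$.

Since arities are fixed, MSO can quantify over positions of facts and over sets of them. Equality and similarity of the constants at two positions are definable, because they can hold only within a fact or across an edge.

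A set of short pairs is described by a fixed tuple $\bar X$ of sets of elements. Its equivalence closure $W(\bar X)$ is definable, as MSO expresses transitive closure. Hence membership of a constant in the set at a position is definable. So are matches, activity, and satisfaction of the hard rules and constraints.

We claim that $W=W(\bar X)$ is a candidate solution iff the following MSO condition holds:

> for every $\bar Y$ with $W(\bar Y)\subsetneq W$, some pair in $W\setminus W(\bar Y)$ is active in $W(\bar Y)$.

If $W$ has a derivation, its first pair outside $W(\bar Y)$ is active in $W(\bar Y)$ by monotonicity. Conversely, by tameness, the condition lets us extend any candidate solution strictly contained in $W$ to a larger one contained in $W$. Starting from the identity, we reach $W$. Thus an MSO formula $\mathit{sol}(\bar X)$ defines the solutions.

We now use the following result (Arnborg, Lagergren, and Seese 1991; Bodlaender 1996). A structure of bounded treewidth can be encoded in polynomial time as a binary tree over a fixed alphabet, with its elements as distinct nodes. Each fixed MSO formula is then evaluated by a fixed deterministic bottom-up automaton, which reads the tree with the values of the free variables marked.

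**Set-based criteria.** We first check that the input $W$ is a solution. It is then generated by its short pairs, which we add to the structure as unary relations. The existence of a strictly better solution is now an MSO sentence.

**Cardinality-based criteria.** Mark one occurrence of each object as its representative. The size of each of the four sets of Section 3.2 has the form

$$\sum_i\ \bigl|\{(a,b)\mid\theta_i(\bar X,a,b)\}\bigr|$$

for fixed MSO formulas $\theta_i$. Here $a,b$ range over facts, and $i$ specifies two position numbers and, for supp and viol, a rule.

For a subtree and a choice of $\bar X$ within it, the *profile* records the state of the automaton for $\mathit{sol}$. For each $i$, each $Z\subseteq\{a,b\}$ and each state $q$, it also records how many placements of exactly the variables in $Z$ within the subtree lead the automaton for $\theta_i$ to $q$.

A profile consists of a constant number of polynomially bounded integers, so there are polynomially many profiles. The profile at a node is determined, through sums of products, by its label, its $\bar X$-marks and the profiles of its children. We can thus compute all attainable profiles bottom-up in polynomial time. Those at the root give the optimal value, which we compare with the value of the input solution. ∎

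**Remark.** Suppose that each relation has a designated identifier position holding objects. Suppose also that each rule has two compared atoms and is of one of two kinds:

- it merges the identifiers of the two atoms; or
- the atoms share their identifier variable, and the rule merges the two compared cells.

The running example of Xiang et al. (2025) has this form, and every such specification is tame. Indeed, merged cells always lie in facts with equivalent identifiers. A successful comparison is witnessed by cells $c,c'$ that store similar values and lie in the classes of the compared cells. Applying the rule has the same effect as merging $c$ with $c'$, or merging the identifiers of their facts. Both pairs are short.

### A.2 Proof of Theorem 2

We pass through an intermediate model. A *triangle program* has *sites* $1,\dots,n$ and a set of *links*, each with two distinct sites as its ends. Several links may have the same ends. It has a set of rules of two kinds:

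- hard and soft *seeds*, which have an empty body and whose head is a link between consecutive sites;
- hard *triangle rules* $\ell\wedge\ell'\Rightarrow\ell''$, where the three links have ends $\{u,v\}$, $\{u,w\}$ and $\{v,w\}$. We call $u$ the *apex* of the body $\{\ell,\ell'\}$.

Every pair of consecutive sites must carry a link with a hard seed. The heads of soft seeds are the *inputs*. An input must be the head of no other rule and occur in at most one body.

For a set $S$ of inputs, $\mathrm{cl}(S)$ is the closure of $S$ under the hard rules. The links in $\mathrm{cl}(\emptyset)$ are *permanent*. The *load* is the maximum number of links ending at one site. A program is *simple* if every link occurs in at most one body; several rules may share that body.

**Lemma 1.** *Given a monotone circuit of size $m$ with fan-in two and three outputs, we can compute in polynomial time a simple triangle program with the same inputs, $O(m\log m)$ sites, and load bounded by an absolute constant. Each output has a link that occurs in no body, and that belongs to $\mathrm{cl}(S)$ iff the output is true when exactly the inputs in $S$ are true. We may choose $\{1,2\}$ or $\{3,4\}$ as the ends of each output link.*

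*Proof.* Treat each output as an extra wire. By inserting copy gates, we may assume that each input feeds at most one wire and each gate at most two. This changes $m$ by a constant factor.

Our basic step is a *pivot*. Given a link $\ell$ on $\{u,v\}$ and a permanent link on $\{u,w\}$ with $w\ne v$, we add a new link on $\{v,w\}$ and the triangle rule deriving it. The new link is in $\mathrm{cl}(S)$ iff $\ell$ is.

**Folding.** Start with a link and a hard seed on every pair of consecutive sites. Consider an interval of even length with middle sites $c,c+1$. Successive pivots produce permanent links on

$$\{c-1,c+1\},\ \{c-1,c+2\},\ \{c-2,c+2\},\ \{c-2,c+3\},\ \dots$$

This *folds* the interval: it joins each site to its mirror image, and adds at most two links per site.

Let $N=2^h$ be the least power of two with $N\geq 3m+4$. Arrange $(2h+1)N$ sites in rows $0,\dots,2h$, and write $(j,i)$ for the site in row $j$ and column $i\in\{0,\dots,N-1\}$. Sites are numbered row by row, with even rows running left to right and odd rows right to left. Put

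$$(k_1,\dots,k_{2h})=(1,\dots,h,h,\dots,1),\qquad b_k=2^k-1.$$

We fold the following intervals.

- Each union of two consecutive rows. This joins $(j-1,i)$ to $(j,i)$.
- In each row $j\ge1$, each of the $N/2^{k_j}$ consecutive blocks of length $2^{k_j}$. This joins $(j,i)$ to $(j,i\oplus b_{k_j})$, where $\oplus$ is bitwise exclusive or.

Each site lies in at most three of these intervals. By further pivots, put permanent links on all pairs $\{p,p+2\}$. The links built so far form a graph $K$ of degree at most $10$. Finally, put a permanent link on every pair of distinct sites with a common neighbour in $K$.

One pivot now copies a link on an edge $\{u,v\}$ of $K$ to any other edge $\{v,w\}$ of $K$. Hence a link can be copied along any walk in $K$, skipping immediate repetitions of an edge.

**Routing.** The theorem of Beneš (1964) states the following for the standard basis $e_1,\dots,e_h$ of $\mathbb F_2^h$. For every permutation $\pi$ of $\mathbb F_2^h$, there are permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{2h}=\pi$, computable in polynomial time, such that

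$$\pi_j(i)\in\{\pi_{j-1}(i),\ \pi_{j-1}(i)\oplus e_{k_j}\}\quad\text{for all }i\text{ and all }j\geq 1.$$

The binary expansions of $b_1,\dots,b_h$ also form a basis. By a linear change of coordinates, the theorem holds with $b_k$ in place of $e_k$.

We obtain a walk in $K$ from $(0,i)$ to $(0,\pi(i))$. It enters each row $j\geq1$ in column $\pi_{j-1}(i)$ and moves, if necessary, to column $\pi_j(i)$. From the last row it returns along column $\pi(i)$. Together, these $N$ walks visit each site at most three times.

**The circuit.** Give each node $g$ three private consecutive sites $p,p+1,p+2$ in row $0$, avoiding sites $1,\dots,4$. Put a new link $\ell_g$ on $\{p,p+1\}$, with a soft seed if $g$ is an input. Each wire has a *target link*:

- for a wire into an OR gate or copy gate $g$, it is $\ell_g$;
- for the two wires into an AND gate $g$, the targets are new links on $\{p,p+2\}$ and $\{p+1,p+2\}$, from which a triangle rule derives $\ell_g$;
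- for an output wire, it is a new link on the chosen pair.

A wire leaving $g$ must travel from the first site of $g$ to the first end of its target. Each site starts at most two wires and ends at most three. By König's edge-colouring theorem, the wires split into three partial permutations of row $0$. Extend these to permutations and route them as above.

For each wire, copy $\ell_g$ along its walk using new links, and let the last pivot have the target as its head. By induction on the circuit, $\ell_g\in\mathrm{cl}(S)$ iff $g$ is true, and likewise for the output links. Each site is visited a bounded number of times, so the load is at most an absolute constant $d_0$.

**Making the program simple.** A link occurs in at most $2d_0$ bodies. Replace each link occurring in $k\ge2$ bodies by $k$ copies, one for each body, and repeat every rule for each copy of its head. A copy is derivable exactly when the original was. Input and output links are not copied, and the load is at most $2d_0^2$. ∎

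The next lemma runs all programs of bounded load with one fixed set of rules.

**Lemma 2.** *For every $d$ there are a relation $R$ with only value positions, two of which are called $A$ and $B$, and a finite set $\Gamma_d$ of matching rules with the following property. Given a simple triangle program of load at most $d$, we can compute in polynomial time a database $D$ with one fact per site. Each link is represented by a pair of cells, one at each end, and these pairs are disjoint. Moreover:*

1. *$G(D)$ is a path, each value occurs at most twice, and the values in positions $A$ and $B$ occur only once.*
2. *Candidate solutions merge only the pairs of links. Those satisfying the hard rules are exactly the relations $W_S$, for $S$ a set of inputs, where $W_S$ merges the links in $\mathrm{cl}(S)$.*
3. *$\mathbf{actP}(W_S)$ is in bijection with the program rules whose bodies are contained in $\mathrm{cl}(S)$. The active pair is that of the rule's head.*

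*For links that occur in no body, we may require their cells to be in position $A$ or $B$, provided no cell is requested twice.*

*Proof.* **Values.** Give each site one *port* for every link ending there, and one for every seed whose head ends there. Ports will be cells, and a link is represented by its two ports. Name the ports of a site by distinct numbers in $\{1,\dots,2d\}$, except that requested ports are named $A$ or $B$.

The two ports of a seed store the same value. For each triangle body, the ports of its two links at the apex store the same value. All other values are distinct, and distinct values are dissimilar. As the program is simple, each port belongs to at most one of these pairs. Different sites share a value only through a seed. This gives Item 1.

A program rule whose head has ends $v<w$ has two *test ports*, one at $v$ and one at $w$. For a seed, these are its own ports. For a triangle rule, they are the ports of the body links away from the apex. By simplicity, the latter store values that occur only once. We therefore have:

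> (∗) If only links are merged, then the sets at the test ports of a rule intersect iff all links in its body are merged.

**Positions and rules.** Let $H$ be the graph on the sites formed by the links. Its degree is at most $d$. Greedily colour it with $(d+1)^4$ colours, so that distinct sites at distance at most $4$ have different colours.

For each program rule whose head has ends $v<w$, give $v$ an *instruction* $(\chi,i,j,k,l)$, marked hard or soft like the rule. Here $\chi$ is the colour of $w$, the numbers $i,j$ name the test ports at $v,w$, and $k,l$ name the ports of the head at $v,w$.

A *label* is a colour together with a set of instructions, none of which names that colour. The set of all possible labels is finite and depends only on $d$. Each site has the label formed by its colour and its instructions.

The positions of $R$ are $A$, $B$, and $(\lambda,i)$ for every label $\lambda$ and $1\le i\le 2d$. Put $(\lambda,A)=A$ and $(\lambda,B)=B$. A site with label $\lambda$ stores its port named $i$ in position $(\lambda,i)$. Its other cells get fresh values, dissimilar to all others.

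For every label $\lambda$, every instruction $(\chi,i,j,k,l)$ in $\lambda$, and every label $\lambda'$ of colour $\chi$, the set $\Gamma_d$ contains

$$t[(\lambda,i)]=t'[(\lambda',j)]\ \to\ \mathsf{EqV}(\langle t,(\lambda,k)\rangle,\langle t',(\lambda',l)\rangle),$$

which is hard or soft according to the instruction.

**Correctness.** Suppose that only links are merged and that this rule matches the facts $t,t'$. The two tested cells are different, because $\lambda\ne\lambda'$. A cell that is not a port is unmerged and stores a unique value, so its set meets that of no other cell. Both tested cells are thus ports, which means that $t$ has label $\lambda$ and $t'$ has label $\lambda'$.

The instruction therefore comes from a program rule whose head has ends $t$ and $w$, where $w$ has colour $\chi$. Since their sets intersect, the tested cells are connected by at most a link, a pair of equal values, and another link. So $t'$ is within distance $3$ of $t$ in $H$, and within distance $4$ of $w$. As $t'$ and $w$ have the same colour, $t'=w$. By (∗), the body of the program rule is merged, and the active pair is its head.

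Conversely, by (∗), every program rule whose body is merged gives such a match. Distinct program rules differ in their heads or their test ports, so they give distinct elements of $\mathbf{actP}$. Items 2 and 3 follow by induction on derivations. ∎

By Item 3, both $\mathrm{abs}(W_S)$ and $\mathrm{viol}(W_S)$ consist of one fixed element for each input outside $S$.

*Proof of Theorem 2.* Let $\Gamma=\Gamma_d$, where the constant $d$ bounds the loads of the programs below. We reduce from the complement of 3SAT. Let $\varphi$ have $\nu\ge2$ variables, no empty clause, and $m$ variables and clauses in total.

**Lower bound (a).** Take a monotone circuit of size $O(m)$ whose inputs are the $2\nu$ literals. Its outputs on a set $S$ of literals are:

- *any*: $S$ is nonempty;
- *sat*: $S$ meets every clause;
- *clash*: $S$ contains two complementary literals.

Apply Lemmas 1 and 2. Place *any* in position $A$ of facts $1,2$, place *sat* in position $B$ of facts $1,2$, and place *clash* in position $A$ of facts $3,4$. Let $\delta$ be the FD $A\to B$.

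On facts $1,2$, the FD says that *any* implies *sat*. On facts $3,4$, it says that *clash* is false, since their $B$-cells are never merged. No other pair of facts can violate it.

Thus $W_\emptyset$ is a solution, and there is another solution iff $\varphi$ is satisfiable. For $S\neq\emptyset$, passing from $W_\emptyset$ to $W_S$ strictly enlarges eq and supp and strictly shrinks abs and viol. Under each of the seven criteria, $W_\emptyset$ is therefore optimal iff $\varphi$ is unsatisfiable.

**Lower bound (b).** The inputs are now the literals and a set $Z$ of $\nu-1$ further elements. The outputs are:

- *all*: $Z\subseteq S$;
- *full*: $S$ contains a literal of every variable;
- *clash*: $S$ contains two complementary literals, or the complements of all literals of a clause, or both a literal and an element of $Z$.

This circuit also has size $O(m)$. Apply Lemma 1 with *all* and *full* on $\{1,2\}$ and *clash* on $\{3,4\}$. Let $M=O(m\log m)$ be one more than the number of rules of the resulting program.

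Prepend $2M$ sites to the path. Copy *all* leftwards $M$ times and *full* leftwards $2M$ times. Each copy from $\{p,p+1\}$ to $\{p-1,p\}$ uses a new permanent link on $\{p-1,p+1\}$, derived from two new links with hard seeds. The program remains simple and of bounded load.

Apply Lemma 2, with one cell of *clash* in position $A$ and the other in position $B$. Let $\delta'$ forbid $t[A]=t'[B]$. Then $W_S$ is a solution iff *clash* is false. In particular, $W_Z$ is a solution. We have

$$|\mathrm{abs}(W_S)|=|\mathrm{viol}(W_S)|=3\nu-1-|S|.$$

Moreover, $|\mathrm{eq}(W_S)|$ is the number of cells plus $2|\mathrm{cl}(S)|$. Each of $|\mathrm{cl}(S)|$ and $|\mathrm{supp}(W_S)|$ has the form

$$c+e(S)+M\,[\mathit{all}]+2M\,[\mathit{full}],\qquad 0\le e(S)<M,$$

where brackets denote truth values. The term $c$ accounts for the new permanent links and does not depend on $S$. The term $e(S)$ accounts for the program before the extension.

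If $\varphi$ is satisfiable, let $S$ be the set of true literals of a satisfying assignment. Then $W_S$ is a solution, $|S|=\nu>|Z|$, and *full* holds. So $W_S$ is better than $W_Z$ under all four criteria.

If $\varphi$ is unsatisfiable, every solution $W_S$ with $S\ne Z$ has $|S|\le\nu-1$ and makes both *all* and *full* false. So $W_Z$ is optimal under all four criteria.

**Running time.** Both reductions run in polynomial time and produce $n=O(m\log m)$ facts. An algorithm with the stated running time would decide 3SAT in time $2^{o(m)}$. ∎

### A.3 Proof of Theorem 3

**Lemma 3.** *Let $\Sigma$ be direct. No solution merges across components of $G(D)$. Under each criterion, a solution is optimal iff its restriction to every component is optimal for that component.*

*Proof.* Each object and each cell belongs to one component. Suppose that $W$ does not merge across components. A match then sends any two atoms that are compared or share a variable into the same component. By connectedness, the whole match lies in one component and depends only on the restriction of $W$ to it.

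By induction, no candidate solution merges across components. The solutions are thus exactly the unions of one solution for each component, and each of the four sets is the disjoint union of the corresponding sets for the components. An improvement in one component improves the whole solution. Conversely, a strictly better solution is strictly better in some component. ∎

Let $T_{\ell,s}$ be the tree formed by $s$ paths of length $\ell$ that share only their first vertex, with $s$ leaves attached to the far end of each path.

**Lemma 4.** *If $\mathcal C_0$ has unbounded size, then $\mathcal C$ contains all paths or all stars. If $\mathcal C_0$ has unbounded vertex integrity, then $\mathcal C$ contains all paths or, for some $\ell\ge1$, all trees $T_{\ell,s}$.*

*Proof.* Suppose that $\mathcal C$ omits the path with $r$ vertices. Connected graphs of bounded degree without this path have bounded size. This proves the first claim.

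For the second, fix $s\geq2$. In $G\in\mathcal C_0$, choose a maximal family of vertex-disjoint stars with $s+1$ leaves each. Deleting their vertices leaves degree at most $s$, and hence components of bounded size. Since vertex integrity is unbounded, a suitable $G$ makes the family arbitrarily large.

Extend the family to a rooted spanning tree of $G$. Its depth is less than $r$, and every star centre has at least $s$ children. We may assume that more than $s^r$ centres have the same depth. In the union of their paths to the root, some vertex has at least $s$ children. Take $s$ paths from this vertex, through different children, down to these centres, and add $s$ children of each centre. This gives $T_{\ell,s}$ for some $1\le\ell<r$. Some $\ell$ occurs for infinitely many $s$, and hence for all $s$ by closure under subgraphs. ∎

A *layout of arity $r$* consists of:

- a tree $T$ whose vertices are partitioned into a set $U$ of at least two *elements*, exactly $|U|^r$ *tuples*, and some *groups*;
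- a map $\mu$ from the elements to the groups.

Its *shape* is the multiset of sizes of the nonempty sets $\mu^{-1}(y)$. It is *visible* if every element $x$ is adjacent to $\mu(x)$ in $T$.

**Lemma 5.** *Let $Q\in\mathrm{NP}$ be a set of multisets of positive integers written in unary. There are a number $r$ and a direct specification with the following property. From a layout of arity $r$ with tree $T$, we can compute in polynomial time a database with record graph $T$ and a solution $W_\mu$. Under each set-based criterion, $W_\mu$ is optimal iff the shape is not in $Q$. For visible layouts, this holds under all seven criteria.*

*Proof.* Write $x\sim x'$ if $\mu(x)=\mu(x')$. By Fagin's theorem (1974), every isomorphism-invariant NP property of finite structures is definable in existential second-order logic. We apply this to the property of $(U,\sim)$ that its multiset of class sizes belongs to $Q$.

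Since $|U|\ge2$, each quantified relation can be replaced by an equality between two quantified functions. After Skolemization and padding of arities, the sentence has the form $\exists F_1\cdots\exists F_s\,\forall\bar x\,\psi$. Here $\psi$ is quantifier-free, $s\geq1$, and all $F_j$ have the same arity $r\ge1$.

By naming subterms with new variables, we can write $\forall\bar x\,\psi$ as a finite conjunction of sentences $\neg\exists\bar y\,\gamma$. Each $\gamma$ is a conjunction of formulas of the forms

$$F_j(y_1,\dots,y_r)=y,\qquad y\sim y',\qquad y\not\sim y',\qquad y=y',\qquad y\ne y'.$$

We may assume that each $\gamma$ has a conjunct of the first form, by adding one on fresh variables.

**Database.** Let $\Phi=\{\pi_1,\dots,\pi_r,F_1,\dots,F_s\}$. We use relations Elem, Tup and Grp. Each has value positions $\mathit{hub}$, $\mathit{mem}$, $\mathit{id}$ and $g$, and positions $f,a_f,b_f$ for every $f\in\Phi$. Every vertex of $T$ gives one fact of the corresponding relation.

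All values are distinct, and distinct values are similar in exactly two cases:

- they are the $\mathit{hub}$-values of adjacent vertices;
- they are the $\mathit{mem}$-values of an element $x$ and of $\mu(x)$, and these vertices are adjacent.

These similarities form a forest, so they can be realized. The record graph is $T$. The rules below never merge a $\mathit{hub}$- or $\mathit{mem}$-cell with a cell in another position. On the other positions, $\approx$ therefore says that two cells are in the same class, and $\ne$ says that they are not.

**Specification.** Every body includes $x[\mathit{hub}]\approx y[\mathit{hub}]$ for each two of its atoms $x,y$. We leave these conjuncts implicit; they make the specification direct. The rules are as follows, with $f$ ranging over $\Phi$.

- (R1, hard) For $x,y$ of any relations, merge their $\mathit{hub}$-cells.
- (R2, hard) For an element $x$ and a group $y$ with $x[\mathit{mem}]\approx y[\mathit{mem}]$, merge their $g$-cells.
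- (R3, soft) For an element $x$ and a group $y$, merge their $g$-cells.
- (R4, soft) For a tuple $x$ and an element $y$, merge their $f$-cells.
- (R5, hard) For tuples $x,x'$ and an element $y$ with $x[\mathit{id}]\approx x'[\mathit{id}]$ and $x[f]\approx y[f]$, merge $\langle x,a_f\rangle$ with $\langle x',b_f\rangle$.

No $\mathit{id}$-cell is ever merged, so $\mathit{id}$ tests whether two facts are equal or distinct. In particular, $x=x'$ in (R5). The constraints forbid the following, for all $f,f'\in\Phi$.

- (C1) Distinct groups with merged $g$-cells, or distinct elements with merged $f$-cells.
- (C2) A tuple $x$ and an element $y$ with $x[f]\approx y[f]$, together with a tuple $z$ with $z[a_{f'}]\ne z[b_{f'}]$.
- (C3) Distinct tuples $x,x'$ with $x[\pi_i]\approx x'[\pi_i]$ for all $i$.
- (C4) The translation of any $\gamma$.

The translation of $\gamma$ has one Elem-atom for each variable. A conjunct $F_j(y_1,\dots,y_r)=y$ becomes a new Tup-atom $x$ with $x[F_j]\approx y[F_j]$ and $x[\pi_i]\approx y_i[\pi_i]$ for all $i$. The other conjuncts become $\approx$ or $\ne$ on $g$ or $\mathit{id}$.

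**The given solution.** Let $W_\mu$ merge all $\mathit{hub}$-cells, and merge the $g$-cell of each element $x$ with that of $\mu(x)$. Since $T$ is connected, $W_\mu$ is derivable by (R1) and (R3). It satisfies (R1), (R2) and (C1). The bodies of (R5) and (C2)–(C4) have no match, as no cell in a position from $\Phi$ is merged. Hence $W_\mu$ is a solution.

Every solution merges all $\mathit{hub}$-cells, so the soft rules make the same pairs active in all solutions. Now $W_\mu$ is generated by the $\mathit{hub}$-merges and some of these pairs. A solution that is strictly better than $W_\mu$ under a set-based criterion must therefore strictly contain $W_\mu$. If the layout is visible, then every solution contains $W_\mu$, by (R1) and (R2).

It remains to show that a solution $W\supsetneq W_\mu$ exists iff the shape is in $Q$, and that such a $W$ is strictly better under all seven criteria.

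*Only-if part.* Let $W\supsetneq W_\mu$ be a solution. It has no new merges of $g$-cells, as these would violate (C1). Rule (R5) applies only after (R4), so $W$ contains a pair added by (R4). This pair strictly enlarges eq and supp, and it is removed from abs and viol. Nothing is added to the latter two sets, because hard rules are satisfied and soft rules have the same active pairs. Thus $W$ is strictly better under all seven criteria.

By (C2), the cells $a_f$ and $b_f$ are merged in every tuple, for every $f\in\Phi$. Only (R5) can merge them. So the $f$-cell of every tuple is merged with that of some element, which is unique by (C1). Each $f$ thus defines a function from the tuples to $U$.

By (C3), the map $(\pi_1,\dots,\pi_r)$ from the tuples to $U^r$ is injective. There are $|U|^r$ tuples, so it is bijective. Each $F_j$ therefore defines a function $U^r\to U$. By (C4), these functions satisfy $\forall\bar x\,\psi$. Hence the shape is in $Q$.

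*If part.* Take functions satisfying $\forall\bar x\,\psi$, and a bijection from the tuples to $U^r$. Starting from $W_\mu$, apply (R4) according to the coordinates of the bijection and the values of the functions. Then apply (R5) exhaustively. The result strictly contains $W_\mu$ and satisfies all hard rules and constraints. ∎

*Proof of Theorem 3.* **Case 1.** Check that the input is a solution. By Lemma 3, it then suffices to test each component, which we do by exhaustive search.

**Case 3.** If $\mathcal C$ contains all paths, apply Theorem 2(a). Otherwise, by Lemma 4, it contains all $T_{\ell,s}$ for some fixed $\ell$. Let $Q$ be 3-Partition, the set of multisets that can be split into triples of equal sum. It is NP-complete with numbers written in unary (Garey and Johnson 1979).

Given $n_1,\dots,n_k$, take $k+1$ paths of length $\ell$ from a common root, all of whose vertices are groups. For $i\le k$, attach $n_i$ elements as leaves to the end of the $i$th path, and let $\mu$ map them to that end. Attach all $(\sum_i n_i)^r$ tuples to the end of the last path. This layout is visible and has polynomial size. Its tree is a subgraph of some $T_{\ell,s}$, so it belongs to $\mathcal C$. Lemma 5 gives coNP-hardness under all seven criteria.

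**Case 2, lower bounds.** Paths have unbounded vertex integrity, so $\mathcal C$ contains all stars by Lemma 4. Every instance of 3-Partition is the shape of a layout whose tree is a star, because $\mu$ need not follow the edges. Lemma 5 gives coNP-hardness under the set-based criteria.

Now let $L\in\mathrm{NP}$ be a unary language, and let $Q$ consist of the singletons $\{n\}$ with $1^n\in L$. For $n\ge2$, take a star whose centre is the only group and whose leaves are $n$ elements and $n^r$ tuples. This layout is visible, so under each criterion $W_\mu$ is optimal iff $1^n\notin L$. If, under some criterion, recognition on $\mathcal C$ is in PTIME for all direct specifications, then every such $L$ is in PTIME. Hence $\mathsf E=\mathsf{NE}$.

**Case 2, upper bound.** Fix a direct specification and a cardinality-based criterion. After checking that the input $W$ is a solution, we may treat the components separately by Lemma 3. So assume that $G(D)$ is connected. By exhaustive search, find a set $S$ of at most $c$ facts whose deletion leaves components with at most $c$ facts. Fix an order on $S$.

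The *type* of a component $K$ of $G(D)-S$ records the relation symbols of the facts in $S\cup K$, and which of their positions hold equal constants or similar values. Types are taken up to reordering $K$. Define the type of $S$ in the same way. The number of types is bounded by a constant.

Facts in different components of $G(D)-S$ have no equal constants or similar values. Thus $D$ is determined, up to a renaming that preserves similarity and dissimilarity, by the type of $S$ and the number of components of each type.

Let $k$ be the objective value of $W$. Encode the type of $S$, the component counts and $k$ as one integer $z$ by iterated Cantor pairing. The number of entries is fixed, so $z$ is polynomially bounded in $|D|$. It is also at least as large as every entry.

Let $L$ consist of the words $1^z$ such that $z$ describes a database with a solution of value strictly better than the encoded $k$. Then $L\in\mathrm{NP}$. Indeed, we can build the $O(z+1)$ described facts using abstract constants and an explicit similarity table, rejecting inconsistent descriptions. We then guess a solution, verify it and compute its value.

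The solution $W$ is optimal iff $1^z\notin L$. Recognition is therefore decidable in polynomial time with a unary NP language as an oracle. The answers to all queries of polynomially bounded length form a polynomial advice string, so recognition is in P/poly. If $\mathsf E=\mathsf{NE}$, then $L$ is in PTIME, and so is recognition. ∎
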